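\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp entrywise bounds for the Lyapunov equation with the state matrix in companion form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $A$ is a real Hurwitz companion matrix and $Q$ is positive semidefinite,
the solution of $XA+A\tp X=-Q$ is known to be entrywise nonnegative. We fix an
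arbitrary real symmetric $Q$ of order $n\ge2$ and let $A$ range over all
Hurwitz companion matrices. If a frequency polynomial associated with $Q$ takes
a negative value, every entry of $X$ except the two off-diagonal corners is
unbounded below. Otherwise, the entrywise infimum of $X$ is an explicit matrix
$Y$, given by a scalar spectral factorization. This yields a necessary and
sufficient condition on $Q$, strictly weaker than positive semidefiniteness,
for all the solutions to be entrywise nonnegative. When the frequency
polynomial is nonnegative we also find the closed convex hull of the solutions.
For positive semidefinite forcing, we determine which entries of $X$ vanish,
characterize the controllable pairs whose stable closed loops all give
nonnegative solutions, and prove a determinantal extension valid for every
Hurwitz matrix.
\end{abstract}

\section{Introduction}

A conjecture of L.~Fortuna, put in print by Ferrante \cite{F}, predicts that
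Lyapunov equations in companion form have solutions without negative entries.
The conjecture is now a theorem. This paper finds the weakest assumption on the
forcing matrix under which it holds, and the best lower bound that can replace
zero.

Let $n\ge2$ and let $\cA$ be the set of the matrices
\[
A=\begin{bmatrix}
0&1&&\\
&\ddots&\ddots&\\
&&0&1\\
-a_0&-a_1&\cdots&-a_{n-1}
\end{bmatrix}\in\R^{n\times n}
\]
for which $a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0$ is Hurwitz, that is, has all its
zeros in the open left half-plane. For $A\in\cA$ and a real symmetric $Q$,
denote by $X=X(A,Q)$ the unique solution of
\begin{equation}\label{lyap}
XA+A\tp X=-Q.
\end{equation}
We write $\succeq$ for the Loewner order and $\ge$ for the entrywise order.

Fortuna's conjecture states that $Q\succeq0$ implies $X\ge0$. Ferrante
\cite[Theorem~1]{F} proved it when $A$ has only real eigenvalues, using the
Cauchy-like matrices of \cite{F2}. Wang, Colaneri and Chen \cite{WCC} then
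proved it for every $A\in\cA$, and showed that all entries of $X$ are positive
when $Q\succ0$. Both works assume $Q\succeq0$ and compare the entries of $X$
with zero. As we shall see, neither the assumption nor the bound is optimal.

To state our results we identify a vector $b=[b_0\ \dots\ b_{n-1}]\tp$ and a
matrix $M\in\R^{n\times n}$ with the polynomials
\[
b(s)=\sum_{k=0}^{n-1}b_ks^k,\qquad
M(s,t)=\sum_{k,l=1}^nM_{kl}\,s^{k-1}t^{l-1}.
\]
In particular $bb\tp$ is identified with $b(s)b(t)$.

\begin{definition}
The set $\cH_n$ consists of $0$ and of the real polynomials of degree less than
$n$ with positive leading coefficient and no zeros in the open right
half-plane. The cone $\cK_n$ consists of the finite sums of matrices $bb\tp$
with $b\in\cH_n$. We set $\cK_0:=\{0\}$.
\end{definition}

The \emph{frequency polynomial} of $Q$ is the real even polynomial
\[
\Pi(\omega):=Q(\ii\omega,-\ii\omega).
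\]
Suppose that $\Pi\ge0$ on $\R$. By polynomial spectral factorization there is
exactly one $q\in\cH_n$ with $|q(\ii\omega)|^2=\Pi(\omega)$. Then
$q(s)q(t)-Q(s,t)$ vanishes for $t=-s$, so that
\begin{equation}\label{defY}
Y(s,t):=\frac{q(s)q(t)-Q(s,t)}{s+t}
\end{equation}
defines a symmetric $n\times n$ matrix $Y$ whose last row and column are zero.
This matrix depends on $Q$ only. Finally, let $S$ be the companion matrix of
$s^n$. Our main result is the following.

\begin{theorem}\label{main}
Let $Q\in\R^{n\times n}$ be symmetric, possibly indefinite.
\begin{enumerate}
\item[(a)] If $\Pi(\omega)<0$ for some real $\omega$, then
$\inf_{A\in\cA}X(A,Q)_{kl}=-\infty$ whenever $\{k,l\}\ne\{1,n\}$.
\item[(b)] If $\Pi\ge0$ on $\R$, then
\[
X(A,Q)\ge Y\qquad\text{for all }A\in\cA.
\]
The bound is sharp in all entries at once: $X(A_j,Q)\to Y$ for some sequence
$A_j\in\cA$.
\item[(c)] The following conditions are equivalent:
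\begin{enumerate}
\item[(i)] $X(A,Q)\ge0$ for all $A\in\cA$;
\item[(ii)] $\Pi\ge0$ on $\R$ and $Y\ge0$;
\item[(iii)] $Q+NS+S\tp N\succeq0$ for some symmetric $N\ge0$ whose last column
is zero.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (iii) is a linear matrix inequality, and the nonnegativity theorems
of \cite{F,WCC} correspond to $N=0$. The second result describes all the affine
inequalities satisfied by the solutions, including those that involve several
entries.

\begin{theorem}\label{hull}
Let $Q$ be symmetric, with $\Pi\ge0$ on $\R$ and $\Pi\not\equiv0$. The closed
convex hull of $\{X(A,Q):A\in\cA\}$ is
\[
Y+\cK_n\quad\text{if }Q_{11}>0,\qquad
Y+\{M\in\cK_n:M_{1n}=0\}\quad\text{if }Q_{11}=0.
\]
If instead $\Pi\equiv0$, then $X(A,Q)=Y$ for all $A\in\cA$.
\end{theorem}

\begin{remark}
For $n=2$ we have $\Pi=Q_{11}+Q_{22}\omega^2$, and condition (ii) reads
\[
Q_{11}\ge0,\qquad Q_{22}\ge0,\qquad Q_{12}\le\sqrt{Q_{11}Q_{22}}.
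\]
Unlike $Q\succeq0$, it puts no lower bound on $Q_{12}$. For $n=3$ and $Q=I$ we
find $q=s^2+\sqrt3\,s+1$, and the sharp bound is
\[
X(A,I)\ge\begin{bmatrix}\sqrt3&1&0\\1&\sqrt3&0\\0&0&0\end{bmatrix}.
\]
More generally, if $Q\succ0$ then $Y_{kl}>0$ for all $k,l<n$
(Remark~\ref{Ypos}).
\end{remark}

Ferrante \cite{F} also asked for conditions ensuring strict entrywise
positivity, and whether other realizations behave like the companion form.
Section~\ref{sec:strict} lists all the zero entries of $X$ for $Q\succeq0$.
Section~\ref{sec:other} settles the second question for the family of all
stable closed loops of a controllable pair.

Several of our tools are borrowed. The two-variable notation is that of
quadratic differential forms \cite{WT}. The roles of $\Pi$ and $Y$ for the
\emph{Loewner} order are classical in linear-quadratic theory \cite{W,WT}, and
the sequence in Theorem~\ref{main}(b) comes from cheap optimal control
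\cite{KS}. The proof of Theorem~\ref{det} below extends to several inputs the
dimension reduction of \cite[Lemma~3.2]{WCC}. Its single-input case,
$X\in\cK_n$ for $Q\succeq0$, is not stated in \cite{WCC}, but it can be
obtained by iterating identity (8) of that paper.

\section{Problem simplification}

We first rewrite (\ref{lyap}) as a polynomial identity. We then show that, when
$\Pi\ge0$, the forcing matrix can be replaced by $qq\tp$.

Let $e_1,\dots,e_n$ be the canonical vectors and
$v(s):=[1\ s\ \dots\ s^{n-1}]\tp$. Then $M(s,t)=v(s)\tp Mv(t)$ and
\begin{equation}\label{Av}
Av(s)=s\,v(s)-a(s)e_n.
\end{equation}
Multiplying (\ref{lyap}) by $v(s)\tp$ and $v(t)$, we see that for symmetric $X$
it is equivalent to
\begin{equation}\label{poly}
(s+t)X(s,t)=a(s)p(t)+p(s)a(t)-Q(s,t),
\end{equation}
where $p=Xe_n$. If (\ref{poly}) holds with \emph{some} $p\in\R^n$, then
comparing the coefficients of $t^n$ gives $p=Xe_n$, and hence $X=X(A,Q)$. We
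also record the $(1,1)$ entry of (\ref{lyap}):
\begin{equation}\label{corner}
2a_0X_{1n}=Q_{11}=\Pi(0).
\end{equation}

Next, let $N$ be symmetric with $Ne_n=0$. Since $A$ and $S$ differ only in the
last row, $NA=NS$. Therefore
\begin{equation}\label{shift}
X(A,Q)=N+X(A,\,Q+NS+S\tp N)\qquad\text{for all }A\in\cA.
\end{equation}
The polynomial of $NS+S\tp N$ is $(s+t)N(s,t)$. If $\Pi\ge0$ we may take $N=Y$,
and (\ref{defY}) gives
\begin{equation}\label{red}
X(A,Q)=Y+X(A,qq\tp)\qquad\text{for all }A\in\cA.
\end{equation}

\section{Preliminaries}

We begin with some elementary properties of $\cH_n$ and $\cK_n$. Every nonzero
$b\in\cH_n$ factors as
\begin{equation}\label{fact}
b(s)=s^j\,h(s^2)\,g(s),
\end{equation}
where $h(s^2)$ is a possibly empty product of factors $s^2+\omega^2$ with
$\omega>0$, and $g$ is Hurwitz, possibly constant, with positive coefficients.
Hence $b\ge0$, and all matrices in $\cK_n$ are entrywise nonnegative. More
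precisely, between the lowest and the highest term of $b$, all coefficients are
positive if $\deg g\ge1$, and exactly every second one is positive if
$\deg g=0$.

\begin{lemma}\label{closed}
The set $\cH_n$ is the closure of the set of positive multiples of monic
Hurwitz polynomials of degree $n-1$. The set $\cH_n\setminus\{0\}$ is
connected, and $\cK_n$ is closed.
\end{lemma}

\begin{proof}
A nonzero limit of elements of $\cH_n$ has nonnegative coefficients and, by
Hurwitz's theorem on limits of analytic functions, no zeros in the open right
half-plane. So $\cH_n$ is closed. A nonzero $b\in\cH_n$ is the limit of
$b(s+\eps)(1+\eps s)^{n-1-\deg b}$ as $\eps\downarrow0$, which proves the first
claim. The monic Hurwitz polynomials of degree $n-1$ form a connected set, as
one sees by moving all zeros along segments to $-1$. Thus
$\cH_n\setminus\{0\}$ has a dense connected subset. Finally, the matrices of
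trace one in $\cK_n$ form the convex hull of a compact set, which is compact.
Hence $\cK_n$ is closed.
\end{proof}

The next result supplies the positivity that we need. It requires no structure
on the state matrix.

\begin{theorem}\label{det}
Let $A\in\R^{n\times n}$ be any Hurwitz matrix, with characteristic polynomial
$a$, and let $X$ solve (\ref{lyap}) with $Q\succeq0$. Let
$G\in\R^{n\times m}$, $1\le m\le n$, and $d:=n-m$. Then
\[
D(s,t):=a(s)a(t)\det\bigl[G\tp(sI-A\tp)^{-1}X(tI-A)^{-1}G\bigr]
\]
is a polynomial of the form
\begin{equation}\label{form}
b(s)b(t)+D_0(s,t),\qquad b\in\cH_{d+1},\quad D_0\in\cK_d.
\end{equation}
In particular $D\in\cK_{d+1}$, and all its coefficients are nonnegative.
\end{theorem}

\begin{proof}
Let $B$ be a real square matrix with $B+B\tp\preceq0$, and let $V$ have $d$
orthonormal columns. We claim that
\[
\Delta_{B,V}(s,t):=\det\bigl[V\tp(tI-B)(sI-B\tp)V\bigr]
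\]
has the form (\ref{form}). We use induction on $d$; for $d=0$ the determinant
is $1$. Put $C:=V\tp BV$, so that $C+C\tp\preceq0$. Then
\[
V\tp(tI-B)(sI-B\tp)V=(tI-C)(sI-C\tp)+V\tp B(I-VV\tp)B\tp V.
\]
The last term is positive semidefinite. Multiplying $V$ on the right by an
orthogonal matrix does not change $\Delta_{B,V}$, so we may assume that this
term is ${\rm diag}(y_1,\dots,y_d)$ with $y_j\ge0$. Expansion in principal
minors gives
\[
\Delta_{B,V}=\sum_{J\subseteq\{1,\dots,d\}}
\Bigl(\prod_{j\notin J}y_j\Bigr)\Delta_{C,E_J},
\]
where $E_J$ consists of the columns of $I_d$ indexed by $J$. The term with
$|J|=d$ is $b(s)b(t)$ with $b(s)=\det(sI-C)$, and $b\in\cH_{d+1}$ because
$C+C\tp\preceq0$. By induction, each other term lies in
$\cK_{|J|+1}\subseteq\cK_d$. This proves the claim.

Now let $Q\succ0$. Write $X=R\tp R$ with $R$ nonsingular and put $B:=RAR^{-1}$,
so that $B+B\tp\prec0$. Write $RG=UL$, where $U$ has $m$ orthonormal columns
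and $L$ is square, and choose $V$ so that $[U\ V]$ is orthogonal. With
$M:=(tI-B)(sI-B\tp)$, Jacobi's identity for complementary minors gives
\[
D=(\det L)^2\det M\,\det(U\tp M^{-1}U)=(\det L)^2\det(V\tp MV),
\]
and the claim applies.

For $Q\succeq0$, apply this to $Q+\eps I$ and let $\eps\downarrow0$. The
resulting polynomials have bounded degree and converge to $D$ for $s,t>0$, so
their coefficients converge. The two summands in (\ref{form}) are positive
semidefinite matrices with bounded sum, so they converge along a subsequence.
Lemma~\ref{closed} completes the proof.
\end{proof}

\begin{corollary}\label{inK}
Let $A\in\cA$, $Q\succeq0$ and $X=X(A,Q)$. Then $X\in\cK_n$. If $X_{nn}>0$,
then $p=Xe_n$ belongs to $\cH_n$ and $X\ge pp\tp/X_{nn}$.
\end{corollary}

\begin{proof}
By (\ref{Av}), $a(t)(tI-A)^{-1}e_n=v(t)$. So $D=X$ for $G=e_n$. In (\ref{form})
the last column of $D_0$ is zero, whence $p=b_{n-1}b$ and $X_{nn}=b_{n-1}^2$.
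\end{proof}

The last two lemmas produce very small and very large solutions.

\begin{lemma}\label{small}
For every $q\in\cH_n$ there are $A_\eps\in\cA$ such that
$X(A_\eps,qq\tp)\to0$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Let $f_\eps\in\cH_{n+1}$ be the spectral factor defined by
\[
|f_\eps(\ii\omega)|^2=|q(\ii\omega)|^2+\eps^2(1+\omega^{2n}).
\]
The right-hand side is positive on $\R$. Hence $f_\eps=\eps a$, where $a$ is
monic, Hurwitz and of degree $n$. Let $A_\eps$ be the companion matrix of $a$,
and define a symmetric $Z_\eps\in\R^{n\times n}$ by
\begin{equation}\label{Z}
(s+t)Z_\eps(s,t)=f_\eps(s)f_\eps(t)-q(s)q(t)-\eps^2(1+s^nt^n).
\end{equation}
This is possible because the right-hand side vanishes for $t=-s$. Put
$\alpha(s):=a(s)-s^n$. Then (\ref{Z}) is the identity (\ref{poly}) with
$p=\eps^2\alpha$ and forcing matrix
$qq\tp+\eps^2(e_1e_1\tp+\alpha\alpha\tp)\succeq qq\tp$. Consequently
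\[
0\preceq X(A_\eps,qq\tp)\preceq Z_\eps .
\]
As $\eps\downarrow0$, the $f_\eps$ stay bounded on the segment $[-\ii,\ii]$, so
their coefficients stay bounded. Each limit point lies in $\cH_{n+1}$ and has
the same modulus as $q$ on the imaginary axis, so it equals $q$. Thus
$f_\eps\to q$, and the right-hand side of (\ref{Z}) tends to zero.
Multiplication by $s+t$ is an injective linear map on a finite-dimensional
space, so $Z_\eps\to0$.
\end{proof}

\begin{lemma}\label{large}
Let $Q$ be symmetric and let $c$ be a monic Hurwitz polynomial.
\begin{enumerate}
\item[(a)] If $\deg c=n-1$ and $A_\eps$ is the companion matrix of
$(s+\eps)c(s)$, then
\[
\lim_{\eps\downarrow0}2\eps X(A_\eps,Q)=\frac{\Pi(0)}{c(0)^2}\,c(s)c(t).
\]
\item[(b)] If $\deg c=n-2$, $\omega>0$, and $A_\eps$ is the companion matrix of
$((s+\eps)^2+\omega^2)c(s)$, then
\[
\lim_{\eps\downarrow0}2\eps X(A_\eps,Q)=
\frac{\Pi(\omega)}{2\omega^2|c(\ii\omega)|^2}\,(st+\omega^2)\,c(s)c(t).
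\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the characteristic polynomial of $A_\eps$. Put $\Lambda=\{-\eps\}$
in case (a) and $\Lambda=\{-\eps\pm\ii\omega\}$ in case (b). For small $\eps$,
each $\lambda\in\Lambda$ is a simple eigenvalue. By (\ref{Av}), it has right
eigenvector $v(\lambda)$ and left eigenvector
\[
w_\lambda(s)=\frac{a(s)}{(s-\lambda)a'(\lambda)},\qquad
w_\lambda\tp v(\lambda)=1.
\]
The other eigenvalues are the zeros of $c$. Cauchy's formula on a fixed contour
around them, in the open left half-plane, gives
\[
e^{A_\eps\tau}=\sum_{\lambda\in\Lambda}e^{\lambda\tau}v(\lambda)w_\lambda\tp
+O(e^{-\delta\tau}),\qquad\tau\ge0,
\]
for some $\delta>0$, uniformly for small $\eps$. Substituting into
$X=\int_0^\infty e^{A_\eps\tp\tau}Qe^{A_\eps\tau}d\tau$, we get
\[
X(A_\eps,Q)=-\sum_{\lambda,\mu\in\Lambda}
\frac{Q(\lambda,\mu)}{\lambda+\mu}\,w_\lambda w_\mu\tp+O(1).
\]
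The terms with $\mu=\bar\lambda$ have $\lambda+\mu=-2\eps$, and the others are
bounded. In case (a), $w_\lambda\to c/c(0)$. In case (b), the two polynomials
$w_\lambda$ tend to $(s\pm\ii\omega)c(s)/(\pm2\ii\omega\,c(\pm\ii\omega))$, and
\[
(s+\ii\omega)(t-\ii\omega)+(s-\ii\omega)(t+\ii\omega)=2(st+\omega^2).
\]
Both formulas follow.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Since $\Pi$ is even and continuous, $\Pi(\omega)<0$ for some $\omega>0$.
Apply Lemma~\ref{large}(b) with $c=(s+1)^{n-2}$. The $(k,l)$ entry of
$(st+\omega^2)c(s)c(t)$ is
\[
c_{k-2}c_{l-2}+\omega^2c_{k-1}c_{l-1},\qquad\text{where }c_{-1}=c_{n-1}=0.
\]
It is positive unless $\{k,l\}=\{1,n\}$. Hence all the other entries of
$X(A_\eps,Q)$ tend to $-\infty$.

(b) By (\ref{red}) and Corollary~\ref{inK}, $X(A,Q)-Y=X(A,qq\tp)$ lies in
$\cK_n$, so it is entrywise nonnegative. By Lemma~\ref{small} it tends to zero
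along a sequence in $\cA$.

(c) If (i) holds, then $\Pi\ge0$ by part (a), and $Y\ge0$ because $Y$ is a limit
of solutions. If (ii) holds, then (iii) holds with $N=Y$, since
$Q+YS+S\tp Y=qq\tp$. If (iii) holds, then (\ref{shift}) and
Corollary~\ref{inK} give $X(A,Q)\ge N\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
If $\Pi\equiv0$, then $q=0$ and (\ref{red}) gives $X=Y$. Let $\Pi\not\equiv0$.
By (\ref{red}) it suffices to determine the closed convex hull $\mathcal C$ of
the matrices $X(A,qq\tp)$, $A\in\cA$. Note that $qq\tp$ has the same frequency
polynomial as $Q$. Corollary~\ref{inK} and Lemma~\ref{closed} give
$\mathcal C\subseteq\cK_n$, and Lemma~\ref{small} gives $0\in\mathcal C$. The
set
\[
\mathcal R:=\{M:\ \tau M\in\mathcal C\text{ for all }\tau\ge0\}
\]
is a closed convex cone contained in $\mathcal C$. It contains every limit of
$2\eps X(A_\eps,qq\tp)$ as $\eps\downarrow0$, because
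$2\tau\eps X(A_\eps,qq\tp)\in\mathcal C$ as soon as $2\tau\eps\le1$.

Suppose that $Q_{11}=\Pi(0)>0$. By Lemma~\ref{large}(a), $\mathcal R$ contains
$cc\tp$ for every monic Hurwitz $c$ of degree $n-1$. By Lemma~\ref{closed} it
contains $\cK_n$. Hence $\mathcal C=\cK_n$.

Suppose that $Q_{11}=0$. By (\ref{corner}), $M_{1n}=0$ for all
$M\in\mathcal C$. By Lemma~\ref{large}(b), $\mathcal R$ contains
$(st+\omega^2)c(s)c(t)$ for every monic Hurwitz $c$ of degree $n-2$ and all but
finitely many $\omega>0$. Let $\omega\to0$, or divide by $\omega^2$ and let
$\omega\to\infty$. With Lemma~\ref{closed}, this shows that $\mathcal R$
contains $st\,c(s)c(t)$ and $c(s)c(t)$ for every $c\in\cH_{n-1}$. Now let
$M\in\cK_n$ have $M_{1n}=0$. Each of its summands $bb\tp$ satisfies
$b_0b_{n-1}=0$, so $b=sc$ or $b=c$ with $c\in\cH_{n-1}$. Thus
$M\in\mathcal R\subseteq\mathcal C$.
\end{proof}

Minimizing a linear function over $Y+\cK_n$ gives the following dichotomy.

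\begin{corollary}\label{lin}
Let $Q$ and $W$ be symmetric, with $\Pi\ge0$ on $\R$ and $Q_{11}>0$. If
$b\tp Wb\ge0$ for every Hurwitz polynomial $b$ of degree $n-1$, then
\[
\inf_{A\in\cA}\tr\bigl(WX(A,Q)\bigr)=\tr(WY).
\]
Otherwise the infimum is $-\infty$.
\end{corollary}

\begin{remark}
When $\Pi\ge0$, every homogeneous quadratic inequality for the coefficients of
Hurwitz polynomials thus becomes a linear inequality for $M=X-Y$. For example,
all minors of the matrix $(b_{2j-i})_{i,j\ge0}$ are nonnegative when $b$ is
Hurwitz with positive coefficients \cite{As,Ke}. In particular
$b_ib_j\ge b_{i-1}b_{j+1}$ whenever $j-i$ is positive and odd. Hence
\[
M_{k,k+1}\ge M_{k-1,k+2}\ge M_{k-2,k+3}\ge\dots\ge0 .
\]
By Corollary~\ref{inK}, the same holds for $M=X$ when $Q\succeq0$.
\end{remark}

\section{Strictly positive solutions}\label{sec:strict}

In \cite{WCC} strict positivity is obtained for $Q\succ0$. We now show that a
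nonzero $Q\succeq0$ suffices, with exactly two exceptions. Let
\[
r(s):=a_{n-1}s^{n-1}+a_{n-3}s^{n-3}+\cdots
=\tfrac12\bigl(a(s)+(-1)^{n-1}a(-s)\bigr).
\]

\begin{theorem}\label{strict}
Let $A\in\cA$, $0\ne Q\succeq0$ and $X=X(A,Q)$. Then $X_{kl}=0$ if and only if
\begin{enumerate}
\item[(i)] $\{k,l\}=\{1,n\}$ and $Q_{11}=0$, or
\item[(ii)] $k+l$ is odd and $Q$ is a multiple of $rr\tp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (i) implies $X_{kl}=0$ by (\ref{corner}). Since $e_n$ is a cyclic
vector for $A$, we have
$X_{nn}=\int_0^\infty\|Q^{1/2}e^{A\tau}e_n\|^2d\tau>0$. By
Corollary~\ref{inK}, $p=Xe_n\in\cH_n$ has degree $n-1$ and
\begin{equation}\label{pp}
X\ge pp\tp/X_{nn}.
\end{equation}
Setting $t=\bar s$ in (\ref{poly}) gives
\begin{equation}\label{pr}
2\re\bigl(p(s)\overline{a(s)}\bigr)=2(\re s)X(s,\bar s)+Q(s,\bar s).
\end{equation}
So $\re(p/a)\ge0$ in the closed right half-plane. It follows that the zeros of
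$p$ on the imaginary axis are simple: near a multiple zero, $p/a$ would take
values with negative real part in that half-plane. Thus $p=s^jh(s^2)g(s)$ as in
(\ref{fact}), with $j\le1$.

Suppose that $\deg g\ge1$. If $j=0$, all entries of $p$ are positive, and so
are all entries of $X$ by (\ref{pp}). If $j=1$, then $p_1,\dots,p_{n-1}>0$, and
(\ref{pp}) gives $X_{kl}>0$ for $k,l\ge2$. Moreover $X_{1n}=p_0=0$, so
$Q_{11}=0$ and the first row of $Q$ vanishes. Setting $s=0$ in (\ref{poly})
gives $X_{1l}=a_0p_l>0$ for $l<n$. Hence the only zero entries are those in (i).

Suppose that $\deg g=0$. Then $p$ has $n-1$ distinct zeros on the imaginary
axis, and $Q(s,\bar s)$ vanishes at each of them by (\ref{pr}). If
$Q=\sum_iz_iz_i\tp$, each polynomial $z_i$ vanishes at these points and is
therefore a multiple of $p$. So $Q=\kappa pp\tp$ with $\kappa>0$. Setting
$t=-s$ in (\ref{poly}) and using $p(-s)=(-1)^{n-1}p(s)$, we get $\kappa p=2r$.
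Hence $Q$ is a multiple of $rr\tp$.

It remains to show that, for $Q=2rr\tp$, the entry $X_{kl}$ vanishes exactly
when $k+l$ is odd. Put $u:=a-r$. The polynomials $u$ and $r$ have opposite
parity, so $u(s)r(t)+r(s)u(t)$ is divisible by $s+t$. By (\ref{poly}), we have
$p=r$ and
\begin{equation}\label{bez}
(s+t)X(s,t)=u(s)r(t)+r(s)u(t).
\end{equation}
Thus $X(-s,-t)=X(s,t)$, which means that $X_{kl}=0$ for $k+l$ odd. If
$k\equiv l\equiv n\pmod2$, then $X_{kl}>0$ by (\ref{pp}).

Finally, let $k\equiv l\equiv n-1\pmod 2$, and let $k_0\in\{1,2\}$ have the
same parity. Comparing coefficients in (\ref{bez}), we find
\[
X_{1,n-1}=a_0a_{n-1}\quad(n\text{ even}),\qquad
X_{2,n-1}=a_1a_{n-1}-a_0\quad(n\text{ odd}).
\]
If $-\lambda_1,\dots,-\lambda_n$ are the zeros of $a$, then
$a_1a_{n-1}/a_0=(\sum\re\lambda_i^{-1})(\sum\re\lambda_i)$. For odd $n\ge3$
this exceeds $1$, since all terms are positive and some $\lambda_i$ is real. So
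$X_{k_0,n-1}>0$ in both cases. Hence some summand $bb\tp$ of $X\in\cK_n$ has
$b_{k_0-1}b_{n-2}>0$. By the observation following (\ref{fact}), the
intermediate coefficients of $b$ of the same parity are positive. Therefore
$X_{kl}\ge b_{k-1}b_{l-1}>0$.
\end{proof}

\begin{remark}
Applied to $qq\tp$, Theorem~\ref{strict} gives the equality cases in
Theorem~\ref{main}(b). If $\Pi\ge0$ and $\Pi\not\equiv0$, then $X_{kl}=Y_{kl}$
exactly when $\{k,l\}=\{1,n\}$ and $Q_{11}=0$, or when $k+l$ is odd and $q$ is
a multiple of $r$.
\end{remark}

\begin{remark}\label{Ypos}
If $Q\succ0$, then $Y_{kl}>0$ for all $k,l<n$. Indeed, in this case
$q=\sqrt{Q_{nn}}\,c$ with $c$ monic and Hurwitz of degree $n-1$. Write
$v(s)=E\,[1\ \dots\ s^{n-2}]\tp+c(s)e_n$, where $E\in\R^{n\times(n-1)}$ has
full column rank, and put $\rho:=-E\tp Qe_n$. Then (\ref{defY}) becomes
\[
(s+t)Y(s,t)=c(s)\rho(t)+\rho(s)c(t)-(E\tp QE)(s,t).
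\]
By (\ref{poly}), the leading block of $Y$ solves the Lyapunov equation for the
companion matrix of $c$, with forcing matrix $E\tp QE\succ0$. Its entries are
positive, trivially if $n=2$ and by Theorem~\ref{strict} if $n\ge3$.
\end{remark}

\section{Other realizations}\label{sec:other}

The set $\cA$ consists of the stable closed loops of the pair $(S,e_n)$. We now
replace this pair by an arbitrary controllable pair $(F,G)$, with
$F\in\R^{n\times n}$ and $G\in\R^{n\times m}$. For a stabilizing $K$, let
$X_K(Q)$ solve (\ref{lyap}) with $A=F+GK$. Fortuna's motivation, as reported in
\cite{F}, was the sign of the solution of the Riccati equation
\begin{equation}\label{are}
F\tp P+PF-PGG\tp P+Q=0.
\end{equation}
For $Q\succ0$ this equation has a unique solution $P\succ0$, and $K=-G\tp P$ is
stabilizing.

If $\rank G=1$ and $g$ spans the range of $G$, there is a unique nonsingular
$T$ such that $TFT^{-1}$ is a companion matrix and $Tg=e_n$. Its rows are
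$\eta\tp,\eta\tp F,\dots,\eta\tp F^{n-1}$, where $\eta\tp$ is the last row of
$[g\ Fg\ \dots\ F^{n-1}g]^{-1}$. A different choice of $g$ only rescales $T$.

\begin{theorem}\label{real}
For a controllable pair $(F,G)$ with $n\ge2$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\rank G=1$, and $T\ge0$ or $-T\ge0$;
\item[(b)] $X_K(Q)\ge0$ for all stabilizing $K$ and all $Q\succeq0$;
\item[(c)] for every $Q\succ0$, the solution $P\succ0$ of (\ref{are}) is
entrywise nonnegative;
\item[(d)] for some $Q\succ0$, the entries of $X_K(Q)$ are bounded below over
all stabilizing $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rank G=1$, the stable closed loops are the matrices $T^{-1}AT$ with
$A\in\cA$, and
\begin{equation}\label{cong}
X_K(Q)=T\tp X(A,T^{-\top}QT^{-1})\,T.
\end{equation}
Hence (a) implies (b) by Corollary~\ref{inK}. Also (b) implies (c), because
$P=X_K(Q+K\tp K)$ for $K=-G\tp P$.

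Assume (c). Let $K$ be stabilizing and $X:=X_K(I)\succ0$. For $\gamma>0$,
completion of squares gives
\[
F\tp X+XF=-I-K\tp G\tp X-XGK\preceq-I+\gamma^{-1}K\tp K+\gamma XGG\tp X.
\]
So, for large $\gamma$, the matrix $P=\gamma X$ solves (\ref{are}) with
$Q=\gamma(\gamma XGG\tp X-F\tp X-XF)\succ0$. Thus $X_K(I)\ge0$, and (d) holds.

Assume (d), and suppose first that $\rank G\ge2$. By Brunovsk\'y's theorem
\cite{Br}, the pair is feedback equivalent to $\rank G$ decoupled chains of
integrators. Placing all the poles of each chain at $-1$, we obtain a stable
closed loop $B$ whose left eigenspace for $-1$ has dimension at least two.
Every subspace of dimension at least two contains a vector with entries of both
signs; let $w$ be such a left eigenvector. By controllability there is $g$ in
the range of $G$ with $w\tp g=1$. The closed loop $B_\eps:=B+(1-\eps)gw\tp$
satisfies $w\tp B_\eps=-\eps w\tp$, and it agrees with $B$ on the invariant
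hyperplane $w^\perp$. For small $\eps$ it therefore has the simple eigenvalue
$-\eps$, while all its other eigenvalues equal $-1$. As in the proof of
Lemma~\ref{large}, the corresponding solutions satisfy
\[
2\eps X\to(z\tp Qz)\,ww\tp,\qquad\text{where }B_0z=0,\quad w\tp z=1.
\]
This limit has a negative entry, contradicting (d). So $\rank G=1$.

Now (d), (\ref{cong}) and Theorem~\ref{hull} give $(T\tp b)(T\tp b)\tp\ge0$ for
all $b\in\cH_n$. For $b\ne0$, the vector $T\tp b$ is thus nonzero and either
nonnegative or nonpositive. Since $\cH_n\setminus\{0\}$ is connected, the same
alternative holds for all such $b$. Taking $b=e_1,\dots,e_n$ proves (a).
\end{proof}

\begin{remark}
Condition (a) holds, for instance, when $G=e_n$ and $F$ is lower Hessenberg,
with positive superdiagonal and with nonnegative entries in its first $n-1$
rows. On the other hand, if $F\in\cA$, it holds only when the range of $G$ is
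spanned by $e_n$. To see this, choose the sign of $g$ so that $T\ge0$. From
$Fe_1=-a_0e_n$ we get $T_{j+1,1}=-a_0T_{jn}$, so $T_{jn}=0$ for $j<n$. Then
$Te_n$ is a multiple of $e_n=Tg$. Thus a Hurwitz companion state matrix and a
nonnegative input matrix do not suffice for (c).
\end{remark}

\begin{remark}
Under the conditions of Theorem~\ref{real}, the optimal regulator minimizes
each entry of the cost matrix. This follows from (b) and the standard identity
\cite{Kl}
\[
X_K(Q+K\tp K)-P=X_K\bigl((K+G\tp P)\tp(K+G\tp P)\bigr).
\]
\end{remark}

Although entrywise nonnegativity fails with several independent inputs, it has
a determinantal substitute.

\begin{corollary}
Let $A$ be a Hurwitz block companion matrix with $m\times m$ blocks, let
$Q\succeq0$, and let $X^{(k,l)}$ be the blocks of the solution of (\ref{lyap}).
Then all coefficients of $\det\sum_{k,l}X^{(k,l)}s^{k-1}t^{l-1}$ are
nonnegative.
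\end{corollary}

\begin{proof}
Let $L(s)$ be the monic matrix polynomial associated with $A$, so that
$\det L=a$. Let $G$ be the last block column of the identity and
$\Psi(s):=[I\ sI\ s^2I\ \dots]\tp$. Then $(sI-A)^{-1}G=\Psi(s)L(s)^{-1}$. Hence
the polynomial $D$ of Theorem~\ref{det} equals $\det(\Psi(s)\tp X\Psi(t))$.
\end{proof}

\section{Conclusion}

For a symmetric forcing matrix with nonnegative frequency polynomial, the
solution of the companion Lyapunov equation is the sum of a matrix $Y$ that
does not depend on $A$ and an element of $\cK_n$. The second term can be made
arbitrarily small. This gives the sharp entrywise lower bound and, since a
negative value of the frequency polynomial rules out any such bound, the exact
class of forcing matrices for which Fortuna's conclusion holds. Moving
eigenvalues toward the imaginary axis then yields the closed convex hull of the
solutions. It also shows that, among controllable pairs, entrywise
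nonnegativity for all stable closed loops and all $Q\succeq0$ occurs only for
the companion form and its images under nonnegative changes of coordinates.

Our sharpness statements refer to the whole set $\cA$. The bound $X\ge Y$
remains valid if the eigenvalues are required to be real, or to lie in a given
region of the left half-plane, but we have not determined the best bound in
those cases.

\end{document}
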